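# On the worst-case complexity of the modified general fixed point method for P-matrix linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified general fixed point method for the linear complementarity problem has two diagonal parameter matrices and a free strictly triangular one. We determine how well the best fixed parameters can perform on P-matrices, measured by the number of iterations that halve the error for every right-hand side and starting vector. For order $n$ and principal-submatrix condition number at most $\kappa$, suitable parameters need at most $(3\kappa)^{3n+3}$ iterations. Our main result is a lower bound of the same form. For large $n$ and $\kappa\ge n^4$, we construct a dense integer P-matrix in this class on which every fixed choice of parameters, in every ordering of the variables, needs at least $\kappa^{n/3000}$ iterations.

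## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$

It has exactly one solution $z^*$ for each $q$ if and only if $A$ is a P-matrix. See [4] for the theory and applications, and [8] for a recent survey of iterative methods.

Write $A=D-L-U$ with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. Kumar, Deepmala and Das [7] introduced the modified general fixed point method (MGFP). Its parameters are positive diagonal matrices $\Omega_1,\Omega_2$ and a strictly lower triangular matrix $\phi$. With $E=\Omega_1\Omega_2^{-1}$, its iterates satisfy

$$z^{(k+1)}=\Big(z^{(k)}-E\big[Az^{(k)}+q-(L+\phi)(z^{(k+1)}-z^{(k)})\big]\Big)_+ . \tag{2}$$

The choice $\phi=0$ gives Fang's general fixed point method (GFP) [5], and $\phi=-L$ gives a projected Jacobi method. Iteration (2) is also a stationary case of the schemes of Mangasarian [10] and Ahn [1].

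The P-matrix convergence theorem of [7] assumes a spectral radius condition of the type used in [1]. For projected SOR, that condition forces $A$ to be an $H_+$-matrix [11, Theorem 5.2]. Projection methods of a different kind converge for all P-matrices [2]. We ask whether (2) can do the same, and whether the $n(n-1)/2$ free entries of $\phi$ can make it fast when all principal submatrices of $A$ are well conditioned.

Convergence can always be arranged (Theorem 6), but speed cannot (Theorem 10). There are P-matrices with bounded integer entries and condition number $O(n^3)$ on which every fixed choice of $\Omega_1,\Omega_2,\phi$ and of the ordering needs exponentially many iterations in the worst case. The parameters may depend on $A$ in any way, but not on $q$ or $k$.

The closest earlier work concerns diagonal stabilization. The graded steps of Theorem 6 go back to Fisher and Fuller [6], and Locatelli and Schiavoni [9] stabilized all principal submatrices simultaneously. Bounding a stationary method from below through its characteristic polynomial is a standard approach; see [3]. Our construction uses the classical instability of a three-stage negative feedback loop with equal time scales [12]. The difficulty is that $\phi$ can remove this instability, as Section 4 shows. We know of no published exponential lower bound that allows an arbitrary $\phi$.

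Section 2 contains definitions and two lemmas. Section 3 proves the upper and lower bounds. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbf 1$ for a vector of ones, and $e_i$ for a unit vector. The principal submatrix of $A$ on a nonempty set $S$ is $A_S$. All constants implicit in $O(\cdot)$ are absolute.

**Definition 1.** A *P-matrix* is a square matrix whose principal minors are all positive. Its *condition number* is
$$\kappa(A)=\|A\|\max_S\|A_S^{-1}\|\ge1 .$$

**Definition 2.** A *sweep matrix* is a real matrix $M=(m_{ij})$ with positive diagonal, together with a total order $\prec$ on the indices, such that $m_{ij}=0$ whenever $i\prec j$. It defines the iteration $z\mapsto z'$, computed in the order $\prec$ by

$$z_i'=\Big(z_i-\frac1{m_{ii}}\Big[(Az+q)_i+\sum_{j\prec i}m_{ij}(z_j'-z_j)\Big]\Big)_+ . \tag{3}$$

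Iteration (2) is (3) with $M=E^{-1}-L-\phi$. Thus sweep matrices describe exactly the MGFP methods applied after a reordering of the variables.

**Definition 3.** For a P-matrix $A$, the *halving time* $H(A,M)$ is the least $k$ such that the iterates of (3) satisfy
$$\|z^{(k)}-z^*\|\le\tfrac12\|z^{(0)}-z^*\|$$
for all $q$ and all $z^{(0)}\ge0$. It is infinite if there is no such $k$.

Put $K_S=A_S^{-1}M_S$. We call $M$ *stable for $A$* if all eigenvalues of all the matrices $K_S$ have positive real part.

**Lemma 4.** If $H=H(A,M)$ is finite, every eigenvalue $\xi$ of every $K_S$ satisfies $\operatorname{Re}\xi>1/2$ and $|\xi|\le2H$.

*Proof.* Let $z^*$ be the indicator vector of $S$, and choose $q$ so that $Az^*+q=\mathbf 1-z^*$. Near $z^*$, the argument of the positive part in (3) is positive for $i\in S$ and negative otherwise. Hence a nearby $z$ supported on $S$ is mapped to a vector $z'$ supported on $S$, with
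$$M_S(z'-z)_S=-A_S(z-z^*)_S.$$
Starting close enough to $z^*$ gives $\|(I-K_S^{-1})^H\|\le1/2$. Therefore $|1-1/\xi|\le2^{-1/H}\le1-1/(2H)$, which implies both claims. ∎

**Lemma 5.** Let $K$ be a real matrix whose eigenvalues have positive real parts, and write $\det(I+\lambda K)=1+c_1\lambda+c_2\lambda^2+\cdots$. Then
$$c_1=\operatorname{tr}K>0,\qquad \operatorname{tr}K^3\le(\operatorname{tr}K)^3,\qquad c_3\le c_1c_2 .$$

*Proof.* For $x>0$ we have $\operatorname{Re}(x+iy)^3\le x^3$. Summing over the eigenvalues gives the second inequality. The third follows from Newton's identity $\operatorname{tr}K^3=c_1^3-3c_1c_2+3c_3$. ∎

## 3. Main results

We begin with the upper bound, which uses $\phi=-L$.

**Theorem 6.** Let $A$ be a P-matrix of order $n$ with $\kappa(A)\le\kappa$. Let $M$ be diagonal with $m_{jj}=\|A\|(21\kappa^3)^j$. Then $H(A,M)\le(3\kappa)^{3n+3}$.

*Proof.* Scale so that $\|A\|=1$, and put $\omega_j=1/m_{jj}$. Let $y^j(z)$ be the unique vector that agrees with $z$ in the coordinates $i>j$ and satisfies the conditions of (1) in each coordinate $i\le j$. Thus $y^0(z)=z$ and $y^n(z)=z^*$.

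The map $y^j$ is continuous and piecewise affine. On each piece, its first $j$ coordinates vanish outside some set $S$, and on $S$ they have linear part $-A_S^{-1}A_{S,\{j+1,\dots,n\}}$. Hence

$$\|y^j(z)-y^j(\tilde z)\|\le\kappa\max_{i>j}|z_i-\tilde z_i|. \tag{4}$$

Put $d_j=d_j(z)=|z_j-y^j(z)_j|$. Since $y^j(z)=y^{j-1}(y^j(z))$, inequality (4) gives $\|y^{j-1}(z)-y^j(z)\|\le\kappa d_j$. Therefore

$$\|z-y^j(z)\|\le\kappa(d_1+\dots+d_j). \tag{5}$$

Let $f(\zeta)$ be $(Ay^{j-1}(z)+q)_j$ as a function of $z_j=\zeta$. Its slopes are Schur complements $1/(A_{S\cup\{j\}}^{-1})_{jj}\ge1/\kappa$, and they are at most $\kappa$ by (4). So $\psi(\zeta)=(\zeta-\omega_jf(\zeta))_+$ is nondecreasing, has Lipschitz constant at most $1-\omega_j/\kappa$, and fixes $y^j(z)_j$. With $\delta_j=|\psi(z_j)-z_j|$, it follows that
$$|\psi(z_j)-y^j(z)_j|=d_j-\delta_j,\qquad \delta_j\ge\omega_jd_j/\kappa .$$

By (5), the next iterate satisfies $|z_j'-\psi(z_j)|\le\varepsilon_j:=\omega_j\kappa\sum_{i<j}d_i$. Using (4) again,
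$$d_j(z')\le d_j-\delta_j+\varepsilon_j+\kappa\sum_{i>j}(\delta_i+\varepsilon_i).$$

Let $\Psi(z)=\sum_j(3\kappa)^jd_j(z)$ and $\theta=1/(7\kappa^2)$, so that $(3\kappa)^j\omega_j=\theta^j$. We have $\kappa\sum_{j<i}(3\kappa)^j\le(3\kappa)^i/2$ and $\sum_{j>i}\theta^j\le\theta^i/(6\kappa^2)$. Thus
$$\Psi(z')-\Psi(z)\le\sum_j(3\kappa)^j\Big(-\frac{\delta_j}2+\frac{3\varepsilon_j}2\Big)\le-\frac1{4\kappa}\sum_j\theta^jd_j\le-\frac{\omega_n}{4\kappa}\Psi(z).$$

Since $y^j(z^*)=z^*$, inequalities (4) and (5) give $\|z-z^*\|\le\Psi(z)\le(3\kappa)^{n+1}\|z-z^*\|$. Consequently
$$H(A,M)\le\big\lceil4\kappa(21\kappa^3)^n(n+2)\ln(3\kappa)\big\rceil\le(3\kappa)^{3n+3}.\qquad∎$$

We now construct the matrices for the lower bound. Let $N,t$ be positive integers and put $\tau=1+t^3$. Define $Q\in\mathbb R^{N\times N}$ by $Q_{gh}=1$ for $g\le h$ and $Q_{gh}=-t^3$ for $g>h$. Let

$$B=(b_{ij})=\begin{pmatrix}0&3&2&-2\\-3&0&2&2\\-2&-2&0&3\\2&-2&-3&0\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}0&-3&2&-2\\3&0&2&2\\-2&-2&0&-3\\2&-2&3&0\end{pmatrix},$$

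and set

$$A_{N,t}=I_N\otimes B+Q\otimes\mathbf 1\mathbf 1^T. \tag{6}$$

Its $4N$ indices form $N$ blocks of four. For a nonempty $a\subseteq\{1,2,3,4\}$, define a vector $v_a$ and a matrix $C_a$ as follows, padding with zeros where needed.

- If $|a|$ is even, let $C_a=B_a^{-1}$ and $v_a=-C_a\mathbf 1$. Skew symmetry gives $\mathbf 1^Tv_a=0$.
- If $|a|$ is odd, the kernel of $B_a$ is a line. For the four triples it is spanned by $(2,-2,3)$, $(2,2,3)$, $(3,2,2)$ and $(3,-2,2)$. Let $v_a$ be the kernel vector with $\mathbf 1^Tv_a=1$. Let $C_ar$ be the unique $x$ with $B_ax=r-(v_a^Tr)\mathbf 1$ and $\mathbf 1^Tx=0$. In particular, $C_a=0$ if $|a|=1$.

Suppose that $S$ meets block $g$ in $a_g$, and abbreviate $v_g=v_{a_g}$ and $C_g=C_{a_g}$. Split the blocks met by $S$ into $\mathcal O$ and $\mathcal E$ according as $|a_g|$ is odd or even. Define the principal pivot transform

$$Z=\begin{pmatrix}Q_{\mathcal O}^{-1}&-Q_{\mathcal O}^{-1}Q_{\mathcal{OE}}\\ Q_{\mathcal{EO}}Q_{\mathcal O}^{-1}&Q_{\mathcal E}-Q_{\mathcal{EO}}Q_{\mathcal O}^{-1}Q_{\mathcal{OE}}\end{pmatrix}.$$

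**Lemma 7.** The matrix $A=A_{N,t}$ is a P-matrix with $\kappa(A)=O(N^3t^9)$. The $(g,h)$ block of $A_S^{-1}$ is $\delta_{gh}C_g+Z_{gh}v_gv_h^T$.

*Proof.* A principal submatrix of $Q$ of order $m$ has the same form as $Q$. Subtracting consecutive rows shows that its determinant is $\tau^{m-1}$. Its inverse maps $p$ to $\sigma$, where $\sigma_g=(p_g-p_{g+1})/\tau$ for $g<m$ and $\sigma_m=(t^3p_1+p_m)/\tau$. So $Q$ is a P-matrix, $\|Q_{\mathcal O}^{-1}\|\le1$, and $\|Z\|=O(N^2t^6)$.

Restrict $Q$ to the blocks met by $S$. The system $A_Sx=r$ reads
$$B_{a_g}x_g+p_g\mathbf 1=r_g,\qquad \sigma_g=\mathbf 1^Tx_g,\qquad p=Q\sigma .$$
The first two equations are equivalent to
$$\begin{aligned}p_g&=v_g^Tr_g,& x_g&=C_gr_g+\sigma_gv_g&&(g\in\mathcal O),\\ \sigma_g&=v_g^Tr_g,& x_g&=C_gr_g+p_gv_g&&(g\in\mathcal E).\end{aligned}$$
The third is equivalent to $(\sigma_{\mathcal O},p_{\mathcal E})=Z(p_{\mathcal O},\sigma_{\mathcal E})$. This proves that $A_S$ is invertible and gives the stated formula. Since $\|A\|=O(Nt^3)$, the bound on $\kappa(A)$ follows.

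For $\varepsilon>0$, the matrix $B_a+\varepsilon I$ has positive definite symmetric part. So $\Lambda=\operatorname{diag}(\mathbf 1^T(B_{a_g}+\varepsilon I)^{-1}\mathbf 1)$ has positive diagonal, and
$$\det(A_S+\varepsilon I)=\det(I+Q\Lambda)\prod_g\det(B_{a_g}+\varepsilon I)>0 .$$
Letting $\varepsilon\to0$ and using invertibility gives $\det A_S>0$. ∎

Partition a sweep matrix $M$ into $4\times4$ blocks $M_{gh}$, and let $\mu_g$ be the largest absolute entry of $M_{gg}$. Lemma 7 gives

$$\operatorname{tr}K_S=\sum_g\operatorname{tr}(C_gM_{gg})+\sum_{g,h}Z_{gh}\,v_h^TM_{hg}v_g . \tag{7}$$

A *pair* is a two-element subset $a=\{i,j\}$ of one block. It has $v_a=(e_i-e_j)/b_{ij}$, and these six vectors span $\mathbf 1^\perp$. Put $\nu_g(a)=v_a^TM_{gg}v_a$. The next lemma shows that these six numbers control the whole diagonal block.

**Lemma 8.** If the sweep matrix $M$ is stable for $A_{N,t}$, then $\mu_g=O(\max_a|\nu_g(a)|)$, where $a$ runs over the pairs.

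*Proof.* Call the maximum $\delta$, and work inside block $g$. For $i\prec j$, the definition of $\nu_g$ gives

$$m_{ji}=m_{ii}+m_{jj}+O(\delta). \tag{8}$$

For $S=\{i,j\}$, formula (7) gives $-m_{ji}/b_{ij}+\nu_g(S)>0$. If $b_{ij}>0$, this and (8) show that $m_{ii}+m_{jj}$ and $m_{ji}$ are both $O(\delta)$. Hence, for either sign of $b_{ij}$,
$$m_{ij}-m_{ji}=\operatorname{sgn}(b_{ij})(m_{ii}+m_{jj})+O(\delta).$$
By antisymmetry, this holds for all $i\ne j$.

Now let $S$ be the whole block. Its vector $v$ lies in $\mathbf 1^\perp$, so $v^TM_{gg}v=O(\delta)$ by polarization. For each $i$ we have $\sum_j\operatorname{sgn}(b_{ij})(B^{-1})_{ji}=3-2-2=-1$. Thus
$$0<\operatorname{tr}K_S=\tfrac12\sum_{i,j}(B^{-1})_{ji}(m_{ij}-m_{ji})+O(\delta)=-\sum_im_{ii}+O(\delta).$$
The diagonal entries are therefore $O(\delta)$, and (8) bounds the others. ∎

The central step is that five diagonal blocks cannot have comparable sizes, whatever the remaining entries of $M$ are.

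**Lemma 9.** There is an absolute constant $t_0$ with the following property. If $t\ge t_0$ and the sweep matrix $M$ is stable for $A_{N,t}$, then any five blocks satisfy $\max\mu_g>t^{1/4}\min\mu_g$.

*Proof.* Suppose that five blocks violate the conclusion. Multiplying $M$ by a positive scalar preserves stability, so we may assume that $t^{-1/4}\le\mu_g\le1$ on these blocks. Throughout, $t$ is large and $c$ denotes positive absolute constants. We use two devices.

*Random pairs.* Give probability $1/4$ to each of $\{1,2\},\{3,4\},\{1,4\}$, and $1/12$ to each other pair. Then $\mathbb Ev_a=0$. Choose pairs in different blocks independently, and put $\bar\nu_g=\mathbb E\nu_g(a)$. If $S$ involves at most three random pairs, positivity of the trace implies that every outcome satisfies

$$0<\operatorname{tr}K_S\le12^3\,\mathbb E\operatorname{tr}K_S . \tag{9}$$

*Cyclic form.* Take any three of the five blocks, in increasing order. Restrict $A$ and $M$ to them, and apply the similarity $F\mapsto G^{-1}FG$ with $G=\operatorname{diag}(1,-t,t^2)\otimes I_4$. This preserves stability, the diagonal blocks and the zero entries of $M$. It replaces $Q$ by

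$$Q=\begin{pmatrix}1&-t&t^2\\t^2&1&-t\\-t&t^2&1\end{pmatrix}=I+t^2\Pi-t\Pi^T,$$

where $\Pi e_g=e_{g+1}$ with indices modulo 3. The inverse formula of Lemma 7 and formula (7) hold with this $Q$. We may relabel the three blocks cyclically, so an estimate for blocks $(1,2)$ also holds for $(2,3)$ and $(3,1)$.

The *type* of $S$ lists the sizes of its intersections with blocks $1,2,3$. The matrices $Z$ that we need are

$$Z^{220}=\begin{pmatrix}1&-t\\t^2&1\end{pmatrix},\quad Z^{110}=\frac1\tau\begin{pmatrix}1&t\\-t^2&1\end{pmatrix},\quad Z^{120}=\begin{pmatrix}1&t\\t^2&\tau\end{pmatrix},\quad Z^{210}=\begin{pmatrix}\tau&-t\\-t^2&1\end{pmatrix},$$

$$Z^{221}=\begin{pmatrix}\tau&-\tau t&t^2\\0&\tau&-t\\t&-t^2&1\end{pmatrix},\qquad Z^{211}=\begin{pmatrix}\tau&-t&0\\0&1/\tau&t/\tau\\t&-t^2/\tau&1/\tau\end{pmatrix},\qquad Z^{222}=Q.$$

**Step 1: consequences of positive traces.** Put
$$X=M_{12},\qquad Y=M_{21},\qquad V=tY^T-t^2X,\qquad W=tY^T+t^2X.$$
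Let $S$ meet block 1 in a pair $a$ or a position $i$, and block 2 in a pair $a'$ or a position $j$. Formula (7) gives the following values, where $\ell$ and $\ell'$ are linear forms.

| Type | $\operatorname{tr}K_S$ |
|---|---|
| 220 | $-v_a^TVv_{a'}+O(1)$ |
| 110 | $\big((M_{11})_{ii}+(M_{22})_{jj}+V_{ij}\big)/\tau$ |
| 120 | $\tau\nu_2(a')+e_i^TWv_{a'}+O(1)$ |
| 210 | $\tau\nu_1(a)-v_a^TWe_j+O(1)$ |
| 221 | $-\tau t\,v_{a'}^TYv_a+\ell(v_a)+\ell'(v_{a'})+O(t^3)$ |

Type 110 gives $V_{ij}>-2$. Averaging type 120 gives $\bar\nu_g\ge-O(t^{-3})$ for each of the five blocks. By Lemma 8, $\max_a|\nu_g(a)|\ge ct^{-1/4}$. Since every pair has probability at least $1/12$, these two bounds imply

$$\max_a\nu_g(a)\ge ct^{-1/4}. \tag{10}$$

By (9), the traces of type 220 are $O(1)$, and those of types 120, 210 and 221 are $O(t^3)$. Types 120 and 210 show that $Wv_{a'}$ and $v_a^TW$ are $O(t^3)$. So for some scalar $w$,

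$$W=w\mathbf 1\mathbf 1^T+O(t^3). \tag{11}$$

In type 221, averaging over one pair at a time shows that $\ell(v_a)$ and $\ell'(v_{a'})$ are $O(t^3)$. The bilinear term is therefore $O(t^3)$ as well. Together with type 220, this yields

$$v_{a'}^TYv_a=O(t^{-1}),\qquad v_a^TXv_{a'}=O(t^{-2}). \tag{12}$$

**Step 2: the size of the off-diagonal blocks.** We claim that, for some scalars $x,y=O(t^{5/2})$,

$$V=O(t^{7/2}),\qquad X=x\mathbf 1\mathbf 1^T+O(t),\qquad Y=y\mathbf 1\mathbf 1^T+O(t^2). \tag{13}$$

Since $M$ is a sweep matrix, $X_{ij}Y_{ji}=0$. Hence
$$|V_{ij}|=|W_{ij}|=\max(t|Y_{ji}|,\,t^2|X_{ij}|).$$
If some entry of $W$ lies in $[-2,2]$, or two entries have opposite signs, then $W=O(t^3)$ by (11), and (13) follows.

Otherwise all entries exceed $2$ or all are below $-2$, and we may take $w=W_{11}$. Since $V_{ij}>-2$, the first case forces $X=0$ and the second forces $Y=0$.

Take $S$ of type 220 with pairs $a,a'$ attaining the maxima in (10). Let $R_1,R_2$ be the diagonal blocks of $A_S+\lambda M_S$. One off-diagonal block has rank one. So, with $W$ restricted to $a\times a'$,

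$$\det(A_S+\lambda M_S)=\det R_1\det R_2+\begin{cases}\mathbf 1^T\operatorname{adj}(R_2)\,(t^3\mathbf 1\mathbf 1^T+\lambda W^T)\operatorname{adj}(R_1)\mathbf 1,&X=0,\\ \mathbf 1^T\operatorname{adj}(R_1)\,(t^3\mathbf 1\mathbf 1^T-\lambda W)\operatorname{adj}(R_2)\mathbf 1,&Y=0.\end{cases}$$

Direct calculation gives $\mathbf 1^T\operatorname{adj}(R_1)\mathbf 1=\lambda\nu_1(a)\det B_a$, and likewise for $R_2$. Also $\det A_S=\det B_a\det B_{a'}$. By (11), the coefficients of $\det(I+\lambda K_S)$ therefore satisfy
$$c_2=O(t^3),\qquad c_3=|w|\,\nu_1(a)\nu_2(a')+O(t^3).$$
Step 1 gave $c_1=O(1)$. The inequality $c_3\le c_1c_2$ and (10) now give $|w|=O(t^{7/2})$. As $W$ equals $tY^T$ or $t^2X$, this proves (13).

**Step 3: three of the means are positive.** Among the twenty indices, let $i$ be first in the order $\prec$. Among the sixteen outside its block, let $j$ be last. We claim that each of the three blocks containing neither index satisfies

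$$\bar\nu_g\ge ct^{-1/4}. \tag{14}$$

Put such a block in cyclic form with the blocks of $i$ and $j$, and label it 1. Every index $k$ of block 1 has $m_{ik}=m_{kj}=0$. For a pair $a$ in block 1, let $F_1,F_2,F_3$ be the traces of $K_S$ for $S=a\cup\{i\}$, $a\cup\{j\}$ and $a\cup\{i,j\}$. By (13), the terms of $F_3$ that couple $i$ with $j$ total $O(t^{7/2}/\tau)=O(t^{1/2})$.

Suppose first that $i$ is in block 2 and $j$ is in block 3. The zeros of $Z^{211}$ and of $M$ remove all other coupling terms, so
$$\tau\nu_1(a)=F_3+O(t^{1/2}).$$

Suppose instead that $i$ is in block 3 and $j$ is in block 2. Identify $i,j$ with their positions in these blocks, and put $\alpha=t\,v_a^TM_{13}e_i$ and $\beta=-t\,e_j^TM_{21}v_a$. Then
$$F_1=\tau\nu_1(a)+\alpha+O(1),\qquad F_2=\tau\nu_1(a)+\beta+O(1),$$
$$F_3=\tau\nu_1(a)+\alpha+\beta+O(t^{1/2}).$$
Hence $\tau\nu_1(a)=F_1+F_2-F_3+O(t^{1/2})$.

In both cases the traces are positive and have mean $\tau\bar\nu_1+O(t^{1/2})$. By (9), $\max_a\nu_1(a)\le2\cdot12^3\,\bar\nu_1+O(t^{-5/2})$. Now (10) gives (14).

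**Step 4: the cubic trace is too large.** Put the three blocks of Step 3 in cyclic form, and let $S$ consist of a random pair from each. Formula (7) gives $\mathbb E\operatorname{tr}K_S=O(1)$. By (9) and Lemma 5, every outcome satisfies

$$\operatorname{tr}K_S^3\le O(1). \tag{15}$$

If $a_g=\{i,j\}$, put $u_g=(e_i+e_j)/2$. Then $C_g=u_gv_g^T-v_gu_g^T$. Let $M^{vu}$ be the $3\times3$ matrix $(v_g^TM_{gh}u_h)$, and define $M^{uv},M^{uu},M^{vv}$ in the same way. By Lemma 7, the matrix of $K_S$ in the basis $u_1,u_2,u_3,v_1,v_2,v_3$ is
$$\begin{pmatrix}M^{vu}&M^{vv}\\QM^{vu}-M^{uu}&QM^{vv}-M^{uv}\end{pmatrix}.$$

Let $\Delta,\Gamma,\Phi$ be the diagonal matrices with entries
$$\nu_g=\nu_g(a_g),\qquad \gamma_g=\frac{v_g^TM_{g,g-1}\mathbf 1}{4t^2},\qquad \varphi_g=-\frac{\mathbf 1^TM_{g+1,g}v_g}{4t^2}.$$
These numbers are $O(1)$, the last two by (13). They depend only on $a_g$, and $\mathbb E\gamma_g=\mathbb E\varphi_g=0$. Since $u_g-\mathbf 1/4\in\mathbf 1^\perp$, estimates (12) and (13) give
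$$M^{vv}=\Delta+O(t^{-1}),\qquad M^{uu}=O(t^{5/2}),$$
$$M^{vu}=t^2\Gamma\Pi+O(t),\qquad M^{uv}=-t^2\Pi\Phi+O(t).$$

Use $Q=t^2\Pi+O(t)$, and multiply on the left by $\operatorname{diag}(t^2\Pi,I)$ and on the right by its inverse. This shows that $K_S$ is similar to
$$t^2\begin{pmatrix}\Pi\Gamma&\Pi\Delta\\\Pi\Gamma&\Pi(\Delta+\Phi)\end{pmatrix}+O(t).$$
The displayed block matrix sends the two coordinates labelled $g$ to those labelled $g+1$ through
$$\Theta_g=\begin{pmatrix}\gamma_g&\nu_g\\\gamma_g&\nu_g+\varphi_g\end{pmatrix},\qquad\text{where}\qquad \mathbb E\Theta_g=\bar\nu_g\begin{pmatrix}0&1\\0&1\end{pmatrix}.$$
Thus $\operatorname{tr}K_S^3=3t^6\operatorname{tr}(\Theta_3\Theta_2\Theta_1)+O(t^5)$. The $\Theta_g$ are independent, so (14) gives
$$\mathbb E\operatorname{tr}K_S^3=3t^6\bar\nu_1\bar\nu_2\bar\nu_3+O(t^5)\ge ct^{21/4}-O(t^5).$$
For large $t$ this contradicts (15). ∎

**Theorem 10.** Let $t\ge t_0$ and $N\ge1$. Every sweep matrix $M$ satisfies
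$$H(A_{N,t},M)\ge\tfrac1{72}\,t^{(N-4)/16}.$$

*Proof.* Assume that $H=H(A_{N,t},M)$ is finite. By Lemma 4, $M$ is stable. Since $A_{N,t}$ has unit diagonal, the same lemma applied to singletons gives $1/2<m_{ii}\le2H$. For a pair $S=\{i,j\}$ it gives
$$0<\operatorname{tr}K_S=\frac{m_{ii}+m_{jj}-(1+b_{ij})m_{ji}-(1-b_{ij})m_{ij}}{b_{ij}^2}\le4H .$$
Here $|b_{ij}|\in\{2,3\}$, and one of $m_{ij},m_{ji}$ is zero. Hence $1/2<\mu_g\le36H$ for every block.

Arrange the $\mu_g$ in increasing order. By Lemma 9, they grow by a factor of more than $t^{1/4}$ every four places. Therefore
$$36H\ge\tfrac12\,t^{\lfloor(N-1)/4\rfloor/4}\ge\tfrac12\,t^{(N-4)/16}.\qquad∎$$

For a fixed large $t$, the matrices $A_{N,t}$ have bounded integer entries and condition number $O(N^3)$, while the halving time is exponential in $N$. Letting $t$ grow matches Theorem 6 up to the constant in the exponent.

**Theorem 11.** There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $\kappa\ge n^4$,
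$$\kappa^{n/3000}\le\sup_A\,\min_M H(A,M)\le(3\kappa)^{3n+3}.$$
Here $A$ runs over the P-matrices of order $n$ with $\kappa(A)\le\kappa$, and $M$ runs over all sweep matrices.

*Proof.* The upper bound is Theorem 6. For the lower bound, take $N=\lfloor n/4\rfloor$, $t=\lfloor\kappa^{1/40}\rfloor$ and $A=A_{N,t}\oplus I_{n-4N}$. For large $n$ we have $t\ge t_0$, and Lemma 7 gives $\kappa(A)=O(\kappa^{39/40})\le\kappa$.

The proof of Theorem 10 applies to $A$, because it uses Lemma 4 only for subsets of the first $4N$ indices. Finally, $t^{(N-4)/16}/72\ge\kappa^{n/3000}$ for large $n$, since $40\cdot64<3000$. ∎

## 4. Examples

The following two exact examples show that $\phi$ can give an exponential gain on particular matrices in their given ordering. A lower bound for GFP therefore does not by itself imply one for MGFP.

Both examples use $A=Q^T$ of order $n$, with $T=t^3$ and $\tau=1+T$. This P-matrix has entries $1$ on and below the diagonal and $-T$ above it.

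**Example 12.** Take $E=I/\tau$ and $\phi=TL$. Then $M=\tau(I-L)$ and $M-A=T\mathbf 1\mathbf 1^T$. In terms of the partial sums $\sigma_i=z_1+\dots+z_i$, iteration (3) becomes
$$\sigma_i'=\max\Big(0,\ \max_{j\le i}\frac{T\sigma_n-q_j}{\tau}\Big).$$
This map is a contraction with factor $T/\tau$. Hence $\|z^{(k)}-z^*\|\le2n(T/\tau)^k\|z^{(0)}-z^*\|$, and
$$H(A,M)\le\lceil\tau\ln(4n)\rceil .$$

**Example 13.** Take $\phi=0$, so that $M=\operatorname{diag}(m_1,\dots,m_n)-L$ with arbitrary $m_i>0$. Suppose that $H(A,M)$ is finite. For a three-element set $S$, let $\eta_1,\eta_2,\eta_3$ be the elementary symmetric functions of its three numbers $m_i$. Then
$$\det(A_S+\lambda M_S)=\tau^2+\tau(\eta_1+T)\lambda+(\eta_2+T\eta_1-T)\lambda^2+\eta_3\lambda^3 .$$
Lemmas 4 and 5 give $\eta_3>\tau^2/8$ and $\tau\eta_3\le(\eta_1+T)(\eta_2+T\eta_1)$.

If the three numbers lie in an interval $[m,2m]$, these inequalities imply
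$$m>\tau^{2/3}/4,\qquad 1\le\frac{72}\tau+\frac{48}m+\frac{6T}{m^2}.$$
This is impossible once $t$ exceeds an absolute constant. For such $t$, the sorted $m_i$ more than double every two places. Since $1/2<m_i\le2H(A,M)$, every GFP method in this ordering has
$$H(A,M)\ge2^{n/2-3}.$$

## 5. Conclusion

With suitable fixed parameters, MGFP converges linearly for every P-matrix. For large $n$ and $\kappa\ge n^4$, its optimal worst-case halving time is $\kappa^{\Theta(n)}$. The triangular parameter can reduce an exponential halving time to a logarithmic one on particular matrices. In the worst case over this class, however, optimizing it together with the ordering improves on graded Jacobi steps by at most a constant factor in the exponent.

We have not optimized that constant or computed $t_0$. The lower bound uses dense matrices, and it does not cover parameters that depend on $q$ or change between iterations.
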